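\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\bE}{\mathbb E}
\newcommand{\rd}{\mathrm d}
\newcommand{\rw}{\mathrm w}
\newcommand{\rT}{\mathrm T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\CP}{C_{\mathrm P}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
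\newtheorem{example}[theorem]{Example}

\title{A Sharp Worst-Case Converse to the Weighted Chernoff Bound\\[2pt]
for Context Weights of Bounded Interaction Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider context-sensitive hypothesis testing with a positive weight that need not factorise and with observations that need not be independent. Interaction is measured by a number $\lambda$: the operator norm of a matrix bounding the mixed second differences of the weighted log-densities or, for quadratic weights and independent observations, the spectral width of the quadratic form. If one observation changes the log-likelihood ratio by $o(n)$, we prove that the optimal total loss satisfies
\[
\exp\{-D^{\rw}_{C,n}-nG(\lambda)-o(n)\}\le L_n^*\le\exp\{-D^{\rw}_{C,n}\}.
\]
Here $D^{\rw}_{C,n}$ is the weighted Chernoff information of the sample, and $G(\lambda)$ is the free-energy barrier of the Curie--Weiss model. The correction $G(\lambda)$ is the best possible for every $\lambda$, and it vanishes exactly when $\lambda\le1$. The result follows from a Poincar\'e inequality with constant $\exp\{nG(\lambda)+o(n)\}$. This inequality extends the Dobrushin and spectral high-temperature criteria to all interaction strengths. It shows that, within these two classes of measures, the Curie--Weiss model has the slowest Glauber dynamics on the exponential scale. We also treat unbounded likelihood ratios for i.i.d.\ hypotheses, tail probabilities of dependent sums, and finitely many hypotheses.
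\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Let $(\cX,\mu)$ be a $\sigma$-finite measure space and let $X_1^n=(X_1,\ldots,X_n)$ be a sample in $\cX^n$. We test
\[
H_0:\ X_1^n\sim p\,\mu^{\otimes n}\qquad\text{versus}\qquad H_1:\ X_1^n\sim q\,\mu^{\otimes n},
\]
and a wrong decision at $x\in\cX^n$ costs $\varphi(x)$. Throughout, $\varphi,p,q$ are finite and strictly positive, and $\varphi p,\varphi q$ are integrable. The smallest sum of the two weighted losses is
\begin{equation}\label{eq:loss}
L_n^*=\int_{\cX^n}\varphi\min\{p,q\}\,\rd\mu^{\otimes n}.
\end{equation}
It obeys the weighted Chernoff bound $L_n^*\le\exp\{-D^{\rw}_{C,n}\}$, where
\[
\rho^{\rw}_\alpha:=\int_{\cX^n}\varphi\,p^\alpha q^{1-\alpha}\,\rd\mu^{\otimes n},
\qquad
D^{\rw}_{C,n}:=\max_{\alpha\in[0,1]}\bigl[-\ln\rho^{\rw}_\alpha\bigr].
\]

Kelbert and Kalimulina \cite{KK} showed that this bound gives the true exponent for i.i.d.\ observations and a factorised weight, under a moment condition. They left non-factorised weights and dependent observations open. In both situations the bound can be wrong by an exponential factor. The reason is that the tilted density $\varphi p^\alpha q^{1-\alpha}$ may split into two phases, one on each side of the decision boundary $\{p=q\}$, with little mass near the boundary itself. We determine how large the resulting error can be for a given amount of interaction.

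An \emph{interaction matrix} is a symmetric matrix $\beta=(\beta_{ij})_{i,j\le n}$ with non-negative entries and zero diagonal. A function $H:\cX^n\to\mathbb R$ is \emph{$\beta$-admissible} if
\begin{equation}\label{eq:admissible}
\bigl|H(x)-H(x^{i})-H(x^{j})+H(x^{ij})\bigr|\le4\beta_{ij},\qquad i\ne j.
\end{equation}
Here $x^i$ and $x^j$ arise from $x$ by arbitrary changes of the $i$-th and the $j$-th coordinate, and $x^{ij}$ carries both changes. The factor $4$ is chosen so that $\sum_{i<j}\beta_{ij}x_ix_j$ is $\beta$-admissible on $\{-1,1\}^n$. Interactions of any order are allowed. We write $\|\beta\|$ for the Euclidean operator norm.

\begin{assumption}[Interaction strength at most $\lambda$]\label{ass:main}
One of the following holds.
\begin{itemize}
\item[(M)] Both $\ln(\varphi p)$ and $\ln(\varphi q)$ are $\beta$-admissible, and $\|\beta\|\le\lambda$.
\item[(Q)] The densities $p,q$ are products, and
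\[
\varphi(x)=\exp\bigl\{\tfrac12\sigma^{\rT}J\sigma\bigr\}\prod_{i=1}^n\varphi_i(x_i),\qquad \sigma_i=\sigma_i(x_i)\in[-1,1],
\]
where the eigenvalues of the symmetric matrix $J$ lie in an interval of length $\lambda$.
\end{itemize}
\end{assumption}

For independent observations, (M) is a condition on $\ln\varphi$ alone, and $\beta=0$ means that $\varphi$ factorises. Condition (Q) takes account of cancellations between interactions of opposite signs.

\subsection{Main Result}

For $m\in[0,1]$ put $I(m):=\frac{1+m}2\ln(1+m)+\frac{1-m}2\ln(1-m)$, and let
\begin{equation}\label{eq:G}
G(\lambda):=\max_{m\in[0,1]}\Bigl[\frac{\lambda m^2}{2}-I(m)\Bigr].
\end{equation}
Suppose that Assumption~\ref{ass:main} holds with a fixed $\lambda$, and that changing one observation changes $\ln(p/q)$ by $o(n)$. Theorem~\ref{thm:loss} gives
\begin{equation}\label{eq:intro}
D^{\rw}_{C,n}\ \le\ -\ln L_n^*\ \le\ D^{\rw}_{C,n}+nG(\lambda)+o(n),\qquad n\to\infty.
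\end{equation}
For every $\lambda$, the right-hand side is attained by i.i.d.\ binary observations with the Curie--Weiss weight $\exp\{\frac{\lambda}{2n}(\sum_ix_i)^2\}$. Thus no choice of sample space, interaction network or order of interaction produces a larger error on the scale $n$.

We have $G(\lambda)=0$ for $\lambda\le1$, so in this range the weighted Chernoff information is the exact exponent. For $\lambda>1$ we have $0<G(\lambda)\le\frac34(\lambda-1)^2$.

\subsection{Contributions}

The labels (N) mark new statements, and the labels (A) mark ideas adopted from earlier work.
\begin{itemize}
\item[(N1)] The converse \eqref{eq:intro}, in a finite-$n$ form (Theorem~\ref{thm:loss}).
\item[(N2)] A Poincar\'e inequality with constant $\exp\{nG(\lambda)+o(n)\}$ for the two corresponding classes of measures (Theorem~\ref{thm:poincare}).
\item[(N3)] Optimality of both results for every $\lambda$. Under (M) we also find the worst case for an individual matrix $\beta$ of bounded norm, if its second eigenvalue is at most $1$ and $\sum_{i,j}\beta_{ij}^2=o(n)$ (Theorem~\ref{thm:sharp}).
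\item[(N4)] Extensions to unbounded likelihood ratios for i.i.d.\ hypotheses, to tails of dependent sums with bounded terms, and to $M$ hypotheses (Section~\ref{sec:examples}).
\item[(A1)] The losses and affinities are those of \cite{KS,KK}. The passage from a Poincar\'e inequality to the mass of a decision boundary is the usual bottleneck argument.
\item[(A2)] We reveal coordinates one at a time, as in the martingale method \cite{LY}. Under (Q) we use stochastic localisation \cite{El} as in \cite{EKZ,CE}, together with the Gaussian decoupling used in \cite{BB}.
\item[(A3)] Our stable functions are a version of the locally stationary distributions of \cite{LMRRW}. Lemma~\ref{lem:coupling} is a nonlinear form of Dobrushin's coupling \cite{Do}, in the spirit of the mean-field bound of \cite{Th}.
\end{itemize}

\subsection{Related Work}

Chernoff's theorem \cite{Ch} was carried over to the context-sensitive setting of \cite{KS} in \cite{KK}. For dependent data, the standard converse comes from the G\"artner--Ellis theorem \cite{DZ}, which relies on differentiability of a limiting cumulant generating function. The failure of such converses is known as non-equivalence of ensembles \cite{EHT}. For weights depending on an empirical mean, the exponent can be computed by Varadhan's lemma \cite{DZ}, and mean-field approximations cover suitable dense interactions \cite{BM}. Our bounds require neither a limit nor the validity of a mean-field approximation.

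Poincar\'e inequalities with bounded constants are known for $\lambda<1$. In case (M) they follow from the Dobrushin condition \cite{Wu,Ha}. In case (Q), for Ising spins, the result is due to Eldan, Koehler and Zeitouni \cite{EKZ}, following \cite{BB}. Polynomial bounds for Ising models at the threshold appear in \cite{CCYZ}.

Above the threshold, one can use perturbation \cite{HS} or cut-width \cite{BKMP}. For ferromagnets there is also the susceptibility bound of \cite{BD}, based on the correlation inequality of \cite{DSS}; that inequality was recently extended in \cite{ABBD,Ho}. These estimates do not recover the relaxation exponent $G(\lambda)$ of the Curie--Weiss model, which is known by direct computation \cite{GWL,DLP}. To our knowledge, $G(\lambda)$ was not known to be an upper bound for either of our two classes.

\subsection{Structure of the Paper}

Section~\ref{sec:setup} fixes notation and records elementary inequalities. Section~\ref{sec:main} contains the main theorems and their proofs. Section~\ref{sec:examples} gives applications. Appendix~\ref{app:finite} reduces general sample spaces to finite ones.

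\section{Problem Set-Up and Auxiliary Inequalities}\label{sec:setup}

\subsection{The Chernoff Defect and the Mean-Field Functional}

\begin{definition}
The \emph{Chernoff defect} is $\Gamma_n:=-\ln L_n^*-D^{\rw}_{C,n}\ge0$. The \emph{sensitivity} $b_n$ is the supremum of the changes of $\ln(p/q)$ caused by changing one coordinate.
\end{definition}

Our arguments never use the normalisation of $p$ and $q$. For an interaction matrix $\beta$ set
\begin{gather*}
\Phi(\beta):=\max_{m\in[0,1]^n}\Bigl[\tfrac12m^{\rT}\beta m-\sum_{i=1}^nI(m_i)\Bigr],
\qquad B:=\max_i\sum_j\beta_{ij},\\
R_n(\beta):=2\ln n+4\sqrt{(B+2)(\Phi(\beta)+1)}+10B+16 .
\end{gather*}
The series $I(m)=\sum_{k\ge1}m^{2k}/(2k(2k-1))$ shows that $I$ is a convex function of $m^2$. By Jensen's inequality,
\begin{equation}\label{eq:PhiG}
0\le\Phi(\beta)\le nG(\|\beta\|).
\end{equation}
The same series gives the properties of $G$ stated in the introduction. Since $B\le\|\beta\|\sqrt n$, we have $R_n(\beta)=O(n^{3/4})$ when $\|\beta\|$ is bounded, and $R_n(\beta)=O(\sqrt n)$ when $B$ is bounded.

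The maximiser in \eqref{eq:G} is the largest root $m(\lambda)$ of $m=\tanh(\lambda m)$. The envelope theorem therefore yields
\begin{equation}\label{eq:Gint}
G(\lambda)=\frac12\int_0^\lambda m(\kappa)^2\,\rd\kappa .
\end{equation}

\subsection{Dirichlet Forms and Stable Functions}

Let $\pi$ be a probability measure on $\cX^k$. We write $\pi(F)$ for the mean of $F$, and $x_{-j}$ for the coordinates other than $x_j$. Put
\[
\cE^\pi_j(F):=\pi\bigl(\Var_\pi(F\mid x_{-j})\bigr),\qquad \cE^\pi(F):=\sum_{j=1}^k\cE_j^\pi(F).
\]
The \emph{Poincar\'e constant} $\CP(\pi)$ is the least $C$ such that $\Var_\pi F\le C\,\cE^\pi(F)$ for all $F\in L^2(\pi)$. It is the relaxation time of the Glauber dynamics in which each coordinate is resampled at rate one. Note that
\begin{equation}\label{eq:variational}
\cE^\pi_j(F)=\min\bigl\{\pi\bigl((F-F')^2\bigr):\ F'\text{ does not depend on }x_j\bigr\}.
\end{equation}
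In particular, $\cE^\pi(F)$ is concave in $\pi$.

In the remainder of this section the sample space is finite. For a non-zero function $u\ge0$ write $\pi^u:=u^2\pi/\pi(u^2)$.

\begin{definition}
A non-zero function $u\ge0$ is \emph{$\delta$-stable} for $\pi$ if $\cE^\pi(u)\le\delta^2\pi(u^2)$.
\end{definition}

For small $\delta$, the measure $\pi^u$ plays the role of a phase of $\pi$. We use $\TV$ for total variation distance, with values in $[0,1]$, and $\osc F:=\sup F-\inf F$.

\begin{lemma}\label{lem:hellinger}
Let $\cG$ be a $\sigma$-field, $\bar u:=\pi(u\mid\cG)$ and $\eta^2:=\pi((u-\bar u)^2)/\pi(u^2)$. Then
\[
\TV(\pi^u,\pi^{\bar u})\le\eta,\qquad
\bE_{\pi^u}\TV\bigl(\pi^u(\cdot\mid\cG),\pi(\cdot\mid\cG)\bigr)\le\eta .
\]
\end{lemma}

\begin{proof}
The Bhattacharyya coefficient of $\pi^u$ and $\pi^{\bar u}$ has square $\pi(\bar u^2)/\pi(u^2)=1-\eta^2$. The first bound thus follows from $\TV(\nu,\nu')^2\le1-(\sum\sqrt{\nu\nu'})^2$. Apply it on each atom of $\cG$, with the trivial $\sigma$-field. The squared conditional distance is then at most $\Var_\pi(u\mid\cG)/\pi(u^2\mid\cG)$, whose $\pi^u$-mean is $\eta^2$. Jensen's inequality gives the second bound.
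\end{proof}

\begin{lemma}\label{lem:affinity}
Let $r,r'$ be positive probability vectors with $\osc\ln(r/r')\le4t$. Then
\[
\TV(r,r')\le\tanh t,\qquad
\sum_\xi r(\xi)^\theta r'(\xi)^{1-\theta}\ge\frac1{\cosh t}\quad\text{for all }\theta\in[0,1].
\]
\end{lemma}

\begin{proof}
The log-odds of any non-trivial event under $r$ and $r'$ differ by at most $4t$. The logistic function increases by at most $\tanh t$ on an interval of length $4t$, which gives the first bound.

Let $\psi(\theta):=\ln\sum r^\theta r'^{\,1-\theta}$. Then $\psi'(\theta)$ is the mean of $\ln(r/r')$ under the normalised geometric mixture. The first bound, applied to two such mixtures, gives $\psi'(\theta+s)-\psi'(\theta)\le4t\tanh(ts)$ for $s\ge0$. Since $\psi(0)=\psi(1)=0$,
\[
-\psi(\theta)=\theta(1-\theta)\int_0^1\bigl[\psi'(\theta+(1-\theta)s)-\psi'(\theta-\theta s)\bigr]\rd s
\le4\theta(1-\theta)\ln\cosh t\le\ln\cosh t.\qedhere
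\]
\end{proof}

\subsection{A Smoothed Minimum}

For $\varepsilon>0$ define
\[
V(a,a'):=\bigl(a^{-\varepsilon}+a'^{-\varepsilon}\bigr)^{-1/\varepsilon},\qquad
\theta(a,a'):=\frac{a^{-\varepsilon}}{a^{-\varepsilon}+a'^{-\varepsilon}},
\]
with $V=0$ if $aa'=0$. The function $V$ is non-decreasing in each argument, homogeneous of degree one, and at most $\min\{a,a'\}$.

\begin{lemma}\label{lem:reduction}
Suppose that
\begin{equation}\label{eq:two}
V\bigl(\pi(u^2),\pi(w^2)\bigr)\le K\bigl(\cE^\pi(u)+\cE^\pi(w)\bigr)
\quad\text{for all }u,w\ge0\text{ with }uw=0 .
\end{equation}
Then $\CP(\pi)\le2^{1+1/\varepsilon}K$.
\end{lemma}

\begin{proof}
Given $F$, choose $c$ so that $u=(F-c)_+$ and $w=(c-F)_+$ have the same second moment $a$. Then $\Var_\pi F\le2a=2^{1+1/\varepsilon}V(a,a)$. All conditional covariances of $u$ and $w$ are non-positive, so $\cE^\pi(u)+\cE^\pi(w)\le\cE^\pi(F)$.
\end{proof}

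\section{Sharp Asymptotics and Poincar\'e Inequalities}\label{sec:main}

\subsection{Asymptotics of the Optimal Sum of Losses}

Below, $c_\lambda$ denotes finite constants depending only on $\lambda$.

\begin{theorem}[Poincar\'e inequality at every interaction strength]\label{thm:poincare}
Let $\pi$ be a probability measure on $\cX^n$.
\begin{itemize}
\item[(i)] If $\pi\propto e^H\mu^{\otimes n}$ and $H$ is $\beta$-admissible, then
\[
\ln\CP(\pi)\le\Phi(\beta)+R_n(\beta).
\]
\item[(ii)] If $\pi\propto\exp\{\frac12\sigma^{\rT}J\sigma\}\,\nu_1\otimes\cdots\otimes\nu_n$, with finite measures $\nu_i$ and with $\sigma,J$ as in \emph{(Q)}, then
\[
\ln\CP(\pi)\le nG(\lambda)+c_\lambda\sqrt n .
\]
\end{itemize}
\end{theorem}

The two parts are proved in Sections~\ref{subsec:M} and~\ref{subsec:Q}. We first deduce the statistical result.

\begin{theorem}[Optimal sum of losses for non-factorised weights]\label{thm:loss}
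Under Assumption~\ref{ass:main},
\begin{align*}
0\le\Gamma_n&\le\Phi(\beta)+R_n(\beta)+b_n+\ln(2n)&&\text{in case \emph{(M)}},\\
0\le\Gamma_n&\le nG(\lambda)+c_\lambda\sqrt n+b_n&&\text{in case \emph{(Q)}}.
\end{align*}
In particular, \eqref{eq:intro} holds if $\lambda$ is fixed and $b_n=o(n)$.
\end{theorem}

\begin{proof}
Let $S:=\ln(p/q)$, and let $\pi_\alpha$ have density $\varphi p^\alpha q^{1-\alpha}/\rho^{\rw}_\alpha$. Admissibility is preserved by convex combinations, so in either case Theorem~\ref{thm:poincare} applies to all $\pi_\alpha$, $\alpha\in[0,1]$. Let $C\ge1$ be the resulting common bound on $\CP(\pi_\alpha)$. For every $\alpha$,
\begin{equation}\label{eq:change}
L_n^*=\rho^{\rw}_\alpha\;\pi_\alpha\bigl(\min\{e^{-\alpha S},e^{(1-\alpha)S}\}\bigr).
\end{equation}
If $\pi_0(S>0)\ge\frac12$, then $L_n^*\ge\rho_0^{\rw}/2$. If $\pi_1(S>0)\le\frac12$, then $L_n^*\ge\rho_1^{\rw}/2$.

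Otherwise, by continuity, $\pi_\alpha(S>0)=\frac12$ for some $\alpha$. Apply the Poincar\'e inequality to $F=\mathbf 1\{S>0\}$. Its conditional variance given $x_{-j}$ is at most $\frac14$, and it vanishes if $|S(x)|>b_n$. Hence
\[
\tfrac14\le\tfrac14\,Cn\,\pi_\alpha(|S|\le b_n),
\]
and \eqref{eq:change} gives $L_n^*\ge\rho_\alpha^{\rw}e^{-b_n}/(nC)$. In all cases,
\begin{equation}\label{eq:defectC}
\Gamma_n\le\ln C+b_n+\ln(2n).
\end{equation}
The last assertion follows from \eqref{eq:PhiG} and $R_n(\beta)=O(n^{3/4})$.
\end{proof}

\begin{remark}
In case (M) with $\|\beta\|\le1$ and with $B,b_n$ bounded, the theorem gives $L_n^*\ge cn^{-3}\exp\{-D^{\rw}_{C,n}\}$ for some $c>0$. This includes the critical value $\|\beta\|=1$.
\end{remark}

\subsection{Optimality of the Correction Term}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\cX=\{-1,1\}$.
\begin{itemize}
\item[(i)] Let $\lambda\ge0$, and take
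\[
\varphi(x)=\exp\Bigl\{\frac\lambda{2n}\Bigl(\sum_ix_i\Bigr)^2\Bigr\},\qquad
p(x)\propto e^{\frac\lambda2\sum_ix_i},\qquad q(x)\propto e^{-\frac\lambda2\sum_ix_i}.
\]
Then both \emph{(M)} and \emph{(Q)} hold, $b_n=2\lambda$, and $\Gamma_n\ge nG(\lambda)$ for every $n$.
\item[(ii)] Let $\beta$ be an interaction matrix whose second largest eigenvalue is at most $1$, and let $\varphi(x)=\exp\{\frac12x^{\rT}\beta x\}$. There are product densities $p,q$ with $b_n\le2\|\beta\|\sqrt n$ and
\[
\Gamma_n\ge\Phi(\beta)-n^{3/4}\Bigl(\sum_{i,j}\beta_{ij}^2\Bigr)^{1/4}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mu$ be uniform, and let $\bE$ denote the mean under $\mu^{\otimes n}$. In both parts $\varphi$ is even, and we take $p=ce^{T}$, $q=ce^{-T}$ with $T$ linear. The function $\alpha\mapsto\rho^{\rw}_\alpha$ is convex and symmetric about $\frac12$. Therefore
\begin{equation}\label{eq:symmetric}
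\Gamma_n=\ln\bE\varphi-\ln\bE\bigl[\varphi e^{-|T|}\bigr].
\end{equation}
The product law with means $m_i$ has relative entropy $\sum_iI(m_i)$ with respect to $\mu^{\otimes n}$. By the Gibbs variational principle, $\ln\bE\varphi\ge nG(\lambda)$ in (i), and $\ln\bE\varphi\ge\Phi(\beta)$ in (ii).

(i) The assumptions hold with $\beta_{ij}=\lambda/n$ for $i\ne j$, and with $J_{ij}=\lambda/n$ for all $i,j$. Since $|\sum_ix_i|\le n$, we have $\varphi e^{-|T|}\le1$. Now use \eqref{eq:symmetric}.

(ii) The largest eigenvalue of $\beta$ is $\lambda:=\|\beta\|$. Let $v$ be a corresponding unit eigenvector, and put $T(x):=\frac\lambda2\sqrt n\,\langle v,x\rangle$. Let $A$ be the spectral positive part of $\beta-\lambda vv^{\rT}$; its eigenvalues lie in $[0,1]$. Since $|\langle v,x\rangle|\le\sqrt n$, we have $\varphi e^{-|T|}\le\exp\{\frac12x^{\rT}Ax\}$.

Let $s\in(0,1]$ and let $Z$ be a standard Gaussian vector. Using $x^{\rT}Ax\le n$ and $\cosh y\le e^{y^2/2}$,
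\begin{align*}
\bE e^{\frac12x^{\rT}Ax}
&\le e^{sn/2}\,\bE_Z\bE\, e^{\sqrt{1-s}\,\langle A^{1/2}Z,x\rangle}\\
&\le e^{sn/2}\det\bigl(\mathrm{Id}-(1-s)A\bigr)^{-1/2}
\le\exp\Bigl\{\frac{sn}2+\frac{\tr A}{2s}\Bigr\}.
\end{align*}
The infimum over $s$ is $\exp\sqrt{n\tr A}$. Finally, $\tr A\le(n\sum_{i,j}\beta_{ij}^2)^{1/2}$.
\end{proof}

\begin{remark}
By (i) and \eqref{eq:defectC}, the constant $G(\lambda)$ cannot be reduced in the Poincar\'e inequality either. So in each of the two classes, the supremum of the relaxation time is $\exp\{nG(\lambda)+o(n)\}$.

Suppose that in (ii) we also have $\|\beta\|=O(1)$ and $\sum_{i,j}\beta_{ij}^2=o(n)$. Then the bound of Theorem~\ref{thm:loss} is attained for that particular matrix: $\Gamma_n=\Phi(\beta)+o(n)$.
\end{remark}

\subsection{Bounded Mixed Differences: Proof of Theorem~\ref{thm:poincare}(i)}\label{subsec:M}

By Appendix~\ref{app:finite} we may assume that $\cX$ is finite and that $\mu$ is the counting measure.

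We regard the functions $u,w$ in \eqref{eq:two} as two hypotheses $\pi^u,\pi^w$ and reveal the coordinates one at a time. If one of the functions is not stable, then \eqref{eq:two} is immediate. If both are stable, the next coordinate carries a limited amount of Chernoff information about the hypothesis, and this controls the decrease of $V$. The amounts add up to at most $\Phi(\beta)+1$.

Fix
\[
h:=\frac1n,\qquad\delta:=\frac{e^{-5(B+1)}}{4n}.
\]
For vectors indexed by $\{1,\ldots,k\}$, the symbol $\beta$ stands for its upper left $k\times k$ block. Let $\Phi_0:=0$ and
\[
\Phi_k:=\max_{m\in[0,1]^k}\Bigl[\tfrac12m^{\rT}\beta m+h\sum_{j\le k}m_j-\sum_{j\le k}I(m_j)\Bigr],
\]
and let $m^{(k)}$ be a maximiser. For $t\ge0$, the maximum of $tz-I(z)$ is $\ln\cosh t$, attained only at $z=\tanh t$. Optimising one coordinate therefore gives
\begin{equation}\label{eq:fixed}
m^{(k)}_j=\tanh\bigl((\beta m^{(k)})_j+h\bigr)>0 .
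\end{equation}
Define
\[
t_k:=h+\sum_{j<k}\beta_{kj}m_j^{(k-1)}\le B+1 .
\]
Appending the coordinate $\tanh t_k$ to $m^{(k-1)}$ shows that $\Phi_k\ge\Phi_{k-1}+\ln\cosh t_k$. Hence
\begin{equation}\label{eq:telescope}
\sum_{k=1}^n\ln\cosh t_k\le\Phi_n\le\Phi(\beta)+1 .
\end{equation}

\begin{lemma}[Coupling of two phases]\label{lem:coupling}
Let $\pi\propto e^H$ on $\cX^k$, with $H$ $\beta$-admissible. Let $\nu$ be a probability measure such that
\[
\bE_\nu\TV\bigl(\nu(\cdot\mid x_{-j}),\pi(\cdot\mid x_{-j})\bigr)\le\eta\qquad\text{for all }j\le k,
\]
and let $\nu'$ satisfy the same condition. If $2B\eta\le h$, there is a coupling $(X,X')$ of $\nu$ and $\nu'$ with $\Pr(X_j\ne X_j')\le m_j^{(k)}+2\eta$ for all $j$.
\end{lemma}

\begin{proof}
Consider the Markov chain on $\operatorname{supp}\nu\times\operatorname{supp}\nu'$ that picks $j$ uniformly and resamples $(x_j,x_j')$ from a maximal coupling of $\nu(\cdot\mid x_{-j})$ and $\nu'(\cdot\mid x'_{-j})$. It maps the compact convex set of couplings of $\nu$ and $\nu'$ into itself, so one of these couplings is stationary. Let $d_j:=\Pr(X_j\ne X'_j)$ under it.

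By \eqref{eq:admissible} and telescoping, the log-ratio of $\pi(\cdot\mid x_{-j})$ and $\pi(\cdot\mid x'_{-j})$ has oscillation at most $4\sum_l\beta_{jl}\mathbf 1\{x_l\ne x_l'\}$. Stationarity, Lemma~\ref{lem:affinity} and the concavity of $\tanh$ on $[0,\infty)$ give
\[
d_j=\bE\TV\bigl(\nu(\cdot\mid X_{-j}),\nu'(\cdot\mid X'_{-j})\bigr)\le2\eta+\tanh\bigl((\beta d)_j\bigr).
\]
Thus $d'_j:=(d_j-2\eta)_+$ satisfies $d_j'\le\tanh((\beta d')_j+h)$.

Write $m=m^{(k)}$, and let $z:=\max_jd'_j/m_j$ be attained at $j$. If $z>1$, then \eqref{eq:fixed} and strict concavity yield
\[
zm_j=d_j'\le\tanh\bigl(z[(\beta m)_j+h]\bigr)<zm_j ,
\]
a contradiction. Hence $d'\le m$.
\end{proof}

\begin{lemma}[One coordinate under two phases]\label{lem:cavity}
Let $\pi$ be as in Lemma~\ref{lem:coupling}, and let $u,w$ be $\delta$-stable. Let $\tilde r,\tilde r'$ be the laws of $x_k$ under $\pi^u,\pi^w$. There are positive probability vectors $r,r'$ with
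\[
\TV(r,\tilde r)\le\delta,\qquad\TV(r',\tilde r')\le\delta,\qquad\osc\ln(r/r')\le4t_k .
\]
\end{lemma}

\begin{proof}
Write $y=x_{-k}$, $\bar u(y):=\pi(u\mid y)$ and $\bar w(y):=\pi(w\mid y)$. Let $r,r'$ be the laws of $x_k$ under $\pi^{\bar u},\pi^{\bar w}$. The total variation bounds follow from Lemma~\ref{lem:hellinger}. If $k=1$, then $r=r'$, so assume $k\ge2$.

Fix $\xi,\xi'\in\cX$ and put $\Delta(y):=H(y,\xi)-H(y,\xi')$. Changing $y_j$ changes $\Delta$ by at most $4\beta_{kj}$. For $s\in[0,1]$, let
\[
\pi_s(y)\propto\exp\{sH(y,\xi)+(1-s)H(y,\xi')\}.
\]
The exponent is $\beta$-admissible on $\cX^{k-1}$. Since $r(\xi)\propto\sum_y\bar u(y)^2e^{H(y,\xi)}$, differentiation in $s$ gives
\begin{equation}\label{eq:cross}
\ln\frac{r(\xi)}{r(\xi')}-\ln\frac{r'(\xi)}{r'(\xi')}
=\int_0^1\bigl[\pi_s^{\bar u}(\Delta)-\pi_s^{\bar w}(\Delta)\bigr]\rd s .
\end{equation}

We check that Lemma~\ref{lem:coupling} applies to $\pi_s^{\bar u}$ and $\pi_s^{\bar w}$. For any $\xi''\in\cX$, the log-ratio of $\pi_s$ and $\pi(\cdot\mid x_k=\xi'')$ has oscillation at most $4B$. The ratio therefore lies in $[e^{-4B},e^{4B}]$. Using \eqref{eq:variational} and averaging over $\xi''$, we get for $j<k$
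\[
\cE_j^{\pi_s}(\bar u)\le e^{4B}\cE^\pi_j(\bar u),\qquad
\pi_s(\bar u^2)\ge e^{-4B}\pi(\bar u^2).
\]
The seminorm $(\cE_j^\pi)^{1/2}$ is dominated by the $L^2(\pi)$ norm, and $\pi((u-\bar u)^2)=\cE^\pi_k(u)$. Consequently,
\[
\cE_j^\pi(\bar u)\le\bigl(\cE_j^\pi(u)^{1/2}+\cE_k^\pi(u)^{1/2}\bigr)^2\le2\delta^2\pi(u^2),
\qquad\pi(\bar u^2)\ge\tfrac12\pi(u^2).
\]
So $\cE_j^{\pi_s}(\bar u)\le\eta^2\pi_s(\bar u^2)$ with $\eta:=2e^{4B}\delta$, and the same holds for $\bar w$. Our choice of $\delta$ gives $2B\eta\le h$. By Lemma~\ref{lem:hellinger}, the hypotheses of Lemma~\ref{lem:coupling} hold. Its coupling yields
\[
\bigl|\pi_s^{\bar u}(\Delta)-\pi_s^{\bar w}(\Delta)\bigr|\le4\sum_{j<k}\beta_{kj}\bigl(m_j^{(k-1)}+2\eta\bigr)\le4t_k .
\]
Substitution in \eqref{eq:cross} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poincare}(i)]
Let
\[
K_0:=\delta^{-2},\qquad K_k:=K_{k-1}\,\frac{e^{2\varepsilon t_k^2}\cosh t_k}{1-1/(2n)} .
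\]
We prove by induction on $k\le n$ that \eqref{eq:two} holds with $K=K_k$ for every $\pi\propto e^H$ on $\cX^k$ with $H$ $\beta$-admissible. For $k=0$ the space is a single point, so $uw=0$ forces $V=0$.

Let $k\ge1$, $a:=\pi(u^2)$ and $a':=\pi(w^2)$. We may assume $aa'>0$. If $u$ is not $\delta$-stable, then $V(a,a')\le a\le K_0\cE^\pi(u)$, which suffices because $K_0\le K_k$. The same argument applies to $w$.

Suppose now that both functions are $\delta$-stable. Take $r,r',\tilde r,\tilde r'$ from Lemma~\ref{lem:cavity}, and write $t=t_k$, $\theta=\theta(a,a')$. Since $r$ and $r'$ are probability vectors, $|\ln(r/r')|\le4t$. Hoeffding's lemma, applied to a variable taking the values $\ln r$ and $\ln r'$ with probabilities $\theta$ and $1-\theta$, gives pointwise on $\cX$
\begin{equation}\label{eq:Vstep}
V(ar,a'r')=V(a,a')\bigl(\theta r^{-\varepsilon}+(1-\theta)r'^{-\varepsilon}\bigr)^{-1/\varepsilon}
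\ge V(a,a')\,e^{-2\varepsilon t^2}\,r^\theta r'^{\,1-\theta}.
\end{equation}
Put $\omega:=\min\{1,\tilde r/r,\tilde r'/r'\}$. By monotonicity and homogeneity, $V(a\tilde r,a'\tilde r')\ge\omega V(ar,a'r')$. Moreover,
\[
1-\omega\le\frac{(r-\tilde r)_+}{r}+\frac{(r'-\tilde r')_+}{r'},\qquad
r^\theta r'^{\,1-\theta}\le e^{4t}\min\{r,r'\}.
\]
Lemma~\ref{lem:affinity} and the inequality $2e^{5t}\delta\le1/(2n)$ now imply
\[
\sum_\xi\omega\,r^\theta r'^{\,1-\theta}\ge\frac1{\cosh t}-2e^{4t}\delta\ge\frac{1-1/(2n)}{\cosh t}.
\]
Together with \eqref{eq:Vstep}, this gives
\begin{equation}\label{eq:recursion}
V(a,a')\le\frac{K_k}{K_{k-1}}\sum_\xi V\bigl(a\tilde r(\xi),a'\tilde r'(\xi)\bigr).
\end{equation}

We have $a\tilde r(\xi)=\pi(x_k=\xi)\,\pi(u^2\mid x_k=\xi)$, and similarly for $w$. Apply the induction hypothesis to each measure $\pi(\cdot\mid x_k=\xi)$. By homogeneity, the sum in \eqref{eq:recursion} is at most
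\[
K_{k-1}\sum_{j<k}\bigl(\cE^\pi_j(u)+\cE^\pi_j(w)\bigr).
\]
This completes the induction.

It remains to choose $\varepsilon$. Set $\Lambda:=(B+2)(\Phi(\beta)+1)$. From $\tanh s\ge s/(1+s)$ we obtain $\ln\cosh t\ge t^2/(2+2t)$. Hence \eqref{eq:telescope} gives $\sum_kt_k^2\le2\Lambda$. Also $(1-1/(2n))^n\ge\frac12$. By Lemma~\ref{lem:reduction} and \eqref{eq:telescope},
\[
\CP(\pi)\le2^{1+1/\varepsilon}K_n\le64\,n^2\exp\Bigl\{\Phi(\beta)+10B+11+\frac{\ln2}{\varepsilon}+4\varepsilon\Lambda\Bigr\}.
\]
The choice $\varepsilon=1/(2\sqrt\Lambda)$ proves the claim.
\end{proof}

\begin{remark}
The use of $V$ is what makes the exponent sharp. Consider two equally likely phases in which a spin has means $\pm m$. Revealing the spin multiplies the mean conditional variance of the phase label by $1-m^2$. For small $\varepsilon$, it multiplies the mean of $V$ by approximately $\sqrt{1-m^2}$. Iterating the one-step bound for the variance would therefore lose a factor of two in the exponent.
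\end{remark}

\subsection{Quadratic Weights: Proof of Theorem~\ref{thm:poincare}(ii)}\label{subsec:Q}

Again we may assume that $\cX$ is finite and that $\pi$ has full support. Adding a multiple of the identity to $J$ only changes the measures $\nu_i$, so we assume $0\preceq J\preceq\lambda\,\mathrm{Id}$. Product measures satisfy $\CP\le1$ by the Efron--Stein inequality. We may therefore take $\lambda>0$ and $n\ge2$. In this subsection
\[
\delta:=n^{-2},\qquad h:=\varepsilon:=n^{-1/2},
\]
and $|\cdot|$ is the Euclidean norm.

\begin{lemma}[Distance between two phases]\label{lem:diameter}
Let $\pi\propto\exp\{\frac12\sigma^{\rT}A\sigma\}\,\nu_1\otimes\cdots\otimes\nu_n$, where $0\preceq A\preceq\kappa\,\mathrm{Id}$ and $0<\kappa\le\lambda$. If $u,w$ are $\delta$-stable, then
\[
|\pi^u(\sigma)-\pi^w(\sigma)|\le2\sqrt n\,m(\kappa)+c_\lambda .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an auxiliary diffusion.} Let $X\sim\pi$ and $Y:=A^{1/2}\sigma(X)+Z$, with $Z$ an independent standard Gaussian vector. Given $Y=y$, the coordinates of $X$ are independent, with laws proportional to $\exp\{(A^{1/2}y)_i\sigma_i\}\nu_i$. Put $M(y):=\bE[\sigma\mid Y=y]$. The density $\gamma$ of $Y$ satisfies $\nabla\ln\gamma(y)=-y+A^{1/2}M(y)$. The diffusion
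\begin{equation}\label{eq:langevin}
\rd Y_s=\bigl(-Y_s+A^{1/2}M(Y_s)\bigr)\rd s+\sqrt2\,\rd W_s
\end{equation}
has Lipschitz drift. It is reversible for $\gamma$, with Dirichlet form $\int|\nabla\chi|^2\,\rd\gamma$.

\emph{Step 2: the diffusion nearly preserves the mean of a phase.} Normalise $\pi(u^2)=1$, and put $\chi(y):=\bE[u^2\mid Y=y]^{1/2}$. If $X$ is drawn from $\pi^u$ instead of $\pi$, then $Y$ has law $\chi^2\gamma$. The Efron--Stein inequality and the concavity of $\cE^\pi$ in $\pi$ give
\[
\bE\Var(u\mid Y)\le\cE^\pi(u)\le\delta^2 .
\]
Since $|\sigma|\le\sqrt n$, Lemma~\ref{lem:hellinger} for the conditional law gives
\[
|\Cov(u^2,\sigma\mid Y=y)|\le2\sqrt n\,\chi(y)\Var(u\mid Y=y)^{1/2}.
\]
Also $\nabla(\chi^2)=A^{1/2}\Cov(u^2,\sigma\mid Y=y)$. It follows that
\[
\Bigl|\pi^u(\sigma)-\int M\chi^2\,\rd\gamma\Bigr|\le2\sqrt n\,\delta,
\qquad\int|\nabla\chi|^2\,\rd\gamma\le\kappa n\delta^2 .
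\]
For the stationary diffusion, the spectral theorem gives $\bE(\chi(Y_T)-\chi(Y_0))^2\le2T\kappa n\delta^2$. By the Cauchy--Schwarz inequality,
\[
\bigl|\bE\bigl[(\chi(Y_0)^2-\chi(Y_T)^2)M(Y_T)\bigr]\bigr|\le2\sqrt n\,\delta\sqrt{2T\kappa n}.
\]
Thus the solution $Y^u$ of \eqref{eq:langevin} started from $\chi^2\gamma$ satisfies
\begin{equation}\label{eq:persist}
|\bE M(Y^u_T)-\pi^u(\sigma)|\le2\sqrt n\,\delta\bigl(1+\sqrt{2T\kappa n}\bigr).
\end{equation}
The same estimate holds for the analogous solution $Y^w$.

\emph{Step 3: the two diffusions approach each other.} Construct $Y^u$ and $Y^w$ with the same $Z$ and the same Brownian motion. Then $z_s:=|Y_s^u-Y_s^w|/(2\sqrt{\kappa n})$ satisfies $z_0\le1$. By Lemma~\ref{lem:affinity},
\[
|M_i(y)-M_i(y')|\le2\tanh\bigl(\tfrac12|(A^{1/2}(y-y'))_i|\bigr).
\]
The function $x\mapsto\tanh^2\sqrt x$ is increasing and concave. Therefore
\begin{equation}\label{eq:contract}
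|M(Y^u_s)-M(Y_s^w)|\le2\sqrt n\tanh(\kappa z_s),
\qquad\dot z_s\le-z_s+\tanh(\kappa z_s)\quad\text{a.e.}
\end{equation}

Write $m=m(\kappa)$. The function $z^{-1}\artanh z=\sum_{l\ge0}z^{2l}/(2l+1)$ takes the value $\max\{\kappa,1\}$ at $z=m$. For $m+h\le z\le1$ this gives $\artanh z-\kappa z\ge z(z^2-m^2)/3\ge h^3/3$, and so
\[
z-\tanh(\kappa z)\ge\frac1T,\qquad T:=3h^{-3}\cosh^2(\lambda+1).
\]
Hence $z_T\le m+h$. Since $\tanh(\kappa z)\le z$ for $z\ge m$, the first inequality in \eqref{eq:contract} yields
\[
|M(Y^u_T)-M(Y^w_T)|\le2\sqrt n\,m+2 .
\]
For this $T$, the right-hand side of \eqref{eq:persist} is at most $c_\lambda n^{-1/4}$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poincare}(ii)]
Let $X\sim\pi$, and observe $U_t:=tJ^{1/2}\sigma(X)+W_t$ for $t\in[0,1]$, where $W$ is an independent Brownian motion. The conditional law of $X$ given the observations up to time $t$ is
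\[
\pi_t\propto\exp\bigl\{\langle U_t,J^{1/2}\sigma\rangle-\tfrac t2\sigma^{\rT}J\sigma\bigr\}\,\pi .
\]
It has the form required in Lemma~\ref{lem:diameter} with $A=(1-t)J$, and $\pi_1$ is a product measure.

Let $u,w\ge0$ be non-zero with $uw=0$. Put $a_t:=\pi_t(u^2)$ and $a'_t:=\pi_t(w^2)$. In terms of the innovation Brownian motion $\widetilde W$,
\[
\rd a_t=a_t\langle\zeta_t,\rd\widetilde W_t\rangle,\qquad\zeta_t:=J^{1/2}\bigl(\pi_t^u(\sigma)-\pi_t(\sigma)\bigr).
\]
The same equation holds for $a'_t$, with a vector $\zeta'_t$ defined from $w$. Direct differentiation gives
\[
a^2V_{aa}=a'^2V_{a'a'}=-aa'V_{aa'}=-(1+\varepsilon)\theta(1-\theta)V .
\]
By It\^o's formula, the drift of $V_t:=V(a_t,a_t')$ is
\begin{equation}\label{eq:drift}
-\frac{1+\varepsilon}2\,\theta(1-\theta)\,|\zeta_t-\zeta'_t|^2\,V_t
\ \ge\ -\frac{(1+\varepsilon)\lambda}8\,|\pi_t^u(\sigma)-\pi_t^w(\sigma)|^2\,V_t .
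\end{equation}
All coefficients are bounded, so its stochastic integral part is a martingale.

Let $\tau$ be the first time at which $\cE^{\pi_t}(u)\ge\delta^2a_t$ or $\cE^{\pi_t}(w)\ge\delta^2a'_t$. We claim that $\tau\le1$. One of the two functions, say $u$, has a support of $\pi_1$-measure at most $\frac12$. Then $\cE^{\pi_1}(u)\ge\Var_{\pi_1}u\ge a_1/2\ge\delta^2a_1$, as required.

Before time $\tau$ both functions are $\delta$-stable. By Lemma~\ref{lem:diameter}, the right-hand side of \eqref{eq:drift} is then at least
\[
-\Bigl(\frac{\lambda n}2\,m\bigl((1-t)\lambda\bigr)^2+c_\lambda\sqrt n\Bigr)V_t .
\]
Optional stopping and \eqref{eq:Gint} give
\[
V_0\le\exp\{nG(\lambda)+c_\lambda\sqrt n\}\;\bE V_\tau .
\]
By the definition of $\tau$, we have $V_\tau\le\delta^{-2}(\cE^{\pi_\tau}(u)+\cE^{\pi_\tau}(w))$. Since $\bE\pi_\tau=\pi$, concavity yields
\[
\bE V_\tau\le n^4\bigl(\cE^\pi(u)+\cE^\pi(w)\bigr).
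\]
This proves \eqref{eq:two} with $K=n^4\exp\{nG(\lambda)+c_\lambda\sqrt n\}$. Lemma~\ref{lem:reduction} with $\varepsilon=n^{-1/2}$ finishes the proof.
\end{proof}

\section{Examples and Applications}\label{sec:examples}

\subsection{Gaussian, Poisson, and Exponential Models}

In these models the log-likelihood ratio is unbounded, so $b_n=\infty$. A truncation removes the difficulty. Let $d(x,x')$ be the number of coordinates in which $x$ and $x'$ differ.

\begin{corollary}\label{cor:iid}
Let the observations be i.i.d., with fixed positive one-step densities $p_1,q_1$. Let
\[
\varphi(x)=e^{\Psi_n(x)}\prod_{i=1}^n\varphi_1(x_i),
\]
where $\varphi_1>0$ is fixed and $\varphi_1(p_1+q_1)$ is integrable. Suppose that Assumption~\ref{ass:main} holds with a fixed $\lambda$, and that for some constant $c$
\begin{equation}\label{eq:holder}
|\Psi_n(x)-\Psi_n(x')|\le c\sqrt{n\,d(x,x')}.
\end{equation}
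Then \eqref{eq:intro} holds.
\end{corollary}

\begin{proof}
Let $A:=\{|\ln(p_1/q_1)|\le\sqrt n\}\subset\cX$, and let $r_\alpha$ be the probability density proportional to $\varphi_1p_1^\alpha q_1^{1-\alpha}$. Since
\[
r_\alpha\le\frac{\varphi_1(p_1+q_1)}{\int\varphi_1\min\{p_1,q_1\}\,\rd\mu},
\]
we have $\eta_n:=\sup_\alpha r_\alpha(A^c)\to0$.

Restricting all integrals to $A^n$ decreases $L_n^*$, preserves Assumption~\ref{ass:main}, and makes the sensitivity at most $2\sqrt n$. By Theorem~\ref{thm:loss}, it suffices to show that the restriction multiplies $\rho_\alpha^{\rw}$ by at least $e^{-o(n)}$, uniformly in $\alpha$.

Let $X'$ have law $r_\alpha(\cdot\mid A)^{\otimes n}$. Independently, with probability $r_\alpha(A^c)$, replace each coordinate by a draw from $r_\alpha(\cdot\mid A^c)$. The result $X$ has law $r_\alpha^{\otimes n}$, and the factor in question is
\[
r_\alpha(A)^n\;\bE e^{\Psi_n(X')}\big/\bE e^{\Psi_n(X)} .
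\]
The number $N$ of replacements is independent of $X'$, and $\sqrt{nN}\le sn+N/s$ for any $s>0$. By \eqref{eq:holder},
\[
\bE e^{\Psi_n(X)}\le\exp\{csn+n\eta_ne^{c/s}\}\;\bE e^{\Psi_n(X')} .
\]
Let $n\to\infty$ and then $s\to0$.
\end{proof}

The corollary applies to the three parametric models of \cite{KK} with their exponential one-step weights. Each may be combined with any of the following contexts, all of which satisfy \eqref{eq:holder}.

\begin{example}[Empirical-mean weights]
Let $\Psi_n=n\psi(\frac1n\sum_i\sigma(x_i))$, with $|\sigma|\le1$ and $\psi\in C^2[-1,1]$. Then (M) holds with $\beta_{ij}=\|\psi''\|_\infty/n$ and $\lambda=\|\psi''\|_\infty$.
\end{example}

\begin{example}[Pair interactions on a network]
Let $\Psi_n=\sum_{i<j}\beta_{ij}K_{ij}(x_i,x_j)$, with measurable kernels $|K_{ij}|\le1$ and $\|\beta\|\le\lambda$. Then (M) holds, and \eqref{eq:holder} holds with $c=2\lambda$. The network may be sparse or dense, and it need not converge as $n\to\infty$.
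\end{example}

\begin{example}[Interactions with random signs]
Let $\Psi_n=\kappa n^{-1/2}\sum_{i<j}g_{ij}\sigma(x_i)\sigma(x_j)$, with $\kappa>0$, $|\sigma|\le1$ and independent standard Gaussian $g_{ij}$. The extreme eigenvalues of the coupling matrix tend to $\pm2\kappa$ almost surely. Hence (Q) and the continuity of $G$ give $\limsup_n\Gamma_n/n\le G(4\kappa)$ almost surely.
\end{example}

\subsection{Tail Probabilities for Dependent Observations}

The Poincar\'e inequality also reverses the exponential Markov inequality. This gives a finite-$n$ substitute for the G\"artner--Ellis lower bound, with no differentiability assumption.

\begin{corollary}\label{cor:tail}
Let $\pi$ be as in Theorem~\ref{thm:poincare}, and let $C$ be the bound on $\CP(\pi)$ given there. Let $S=\sum_is_i(x_i)$ with $\osc s_i\le b$. If $\pi(S>y)>0$, then
\[
\pi(S\ge y)\ \le\ \inf_{\theta\ge0}\pi\bigl(e^{\theta(S-y)}\bigr)\ \le\ 4nC\,\pi(S>y-b).
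\]
\end{corollary}

\begin{proof}
Only the second inequality needs proof. If $\pi(S>y)\ge\frac12$, take $\theta=0$. Otherwise choose $\theta>0$ so that $\pi_\theta\propto e^{\theta S}\pi$ gives mass $\frac12$ to $\{S>y\}$. The tilt changes only one-coordinate factors, so $\CP(\pi_\theta)\le C$.

The conditional variance of $\mathbf 1\{S>y\}$ given $x_{-j}$ is at most the conditional probability of $\{y-b<S\le y\}$. Hence
\[
\frac14\le nC\,\pi_\theta(y-b<S\le y)\le nC\,\frac{\pi(S>y-b)}{\pi(e^{\theta(S-y)})}.\qedhere
\]
\end{proof}

\subsection{Extension to $M$-ary Hypothesis Testing}

Let $p^{(1)},\ldots,p^{(M)}$ be sample densities, with $M$ fixed. The optimal sum of the $M$ weighted losses is
\[
L_{n,M}^*=\int\varphi\Bigl(\sum_ip^{(i)}-\max_ip^{(i)}\Bigr)\rd\mu^{\otimes n}.
\]

\begin{corollary}
Suppose that every pair of hypotheses satisfies Assumption~\ref{ass:main} with a fixed $\lambda$ and has sensitivity $o(n)$. Let $C^{\rw}_{M,n}$ be the smallest pairwise weighted Chernoff information. Then
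\[
C^{\rw}_{M,n}-\ln\binom M2\ \le\ -\ln L^*_{n,M}\ \le\ C^{\rw}_{M,n}+nG(\lambda)+o(n).
\]
\end{corollary}

\begin{proof}
As noted in \cite{KK}, non-negative numbers $a_1,\ldots,a_M$ satisfy
\[
\max_{i<j}\min\{a_i,a_j\}\le\sum_ia_i-\max_ia_i\le\sum_{i<j}\min\{a_i,a_j\}.
\]
Take $a_i=\varphi p^{(i)}$, integrate, and apply Theorem~\ref{thm:loss} to each pair.
\end{proof}

\section{Conclusions}

For positive weighted densities with interaction strength at most $\lambda$ and sensitivity $o(n)$, the optimal loss exponent per observation exceeds the weighted Chernoff rate by at most $G(\lambda)$. The Curie--Weiss weight attains this value. Factorisation can thus be replaced by the condition $\lambda\le1$ without affecting the exactness of the Chernoff exponent, and no larger threshold works for the whole class. The same function $G$ is the exact worst-case relaxation exponent of the associated Glauber dynamics.

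\subsection*{Open Problems}
\begin{itemize}
\item[(a)] \emph{Individual weights.} For $\lambda>1$, inequality \eqref{eq:intro} gives the best interval valid for the whole class. It does not locate the exponent of a particular weight inside that interval.
\item[(b)] \emph{Sparse networks.} Theorem~\ref{thm:sharp}(ii) does not determine the worst defect for networks of bounded degree.
\item[(c)] \emph{The remainder.} For bounded row sums, can $R_n(\beta)$ be replaced by $O(\ln n)$ at every interaction strength?
\item[(d)] \emph{Hard constraints.} Weights whose support is not a product set fall outside Assumption~\ref{ass:main}.
\end{itemize}

\appendix
\section{Reduction to Finite Sample Spaces}\label{app:finite}

We show that Theorem~\ref{thm:poincare} for finite $\cX$ implies the general statement.

In case (i), fix $x^0\in\cX^n$, and let $x^{[i]}$ be $x^0$ with its $i$-th coordinate replaced by $x_i$. Telescoping and \eqref{eq:admissible} give
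\[
\Bigl|H(x)-H(x^0)-\sum_i\bigl(H(x^{[i]})-H(x^0)\bigr)\Bigr|\le4\sum_{i<j}\beta_{ij}.
\]
Absorb the one-coordinate terms into the reference measures. Then $\pi=Z^{-1}e^{\tilde H}\nu_1\otimes\cdots\otimes\nu_n$, where $\tilde H$ is bounded and $\beta$-admissible and the $\nu_i$ are probability measures. In case (ii), the same representation holds with $\tilde H=\frac12\sigma^{\rT}J\sigma$.

For each $i$ draw $N$ points from $\nu_i$, all independently. Pull $\tilde H$ and a bounded function $F$ back to the grid $\{1,\ldots,N\}^n$ indexing these points. The measure on the grid proportional to $e^{\tilde H}$ satisfies the same hypothesis as $\pi$. The finite case therefore applies to it, with a constant independent of $N$.

As $N\to\infty$, the grid average of any bounded measurable function converges in $L^2$ to its integral against $\nu_1\otimes\cdots\otimes\nu_n$. So the normalising constant and the variance of $F$ on the grid converge in probability to $Z$ and $\Var_\pi F$. For the Dirichlet form, write
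\[
\cE_j^\pi(F)=\pi(F^2)-\frac1Z\int\frac{\bigl(\int Fe^{\tilde H}\,\rd\nu_j\bigr)^2}{\int e^{\tilde H}\,\rd\nu_j}\prod_{i\ne j}\rd\nu_i .
\]
The empirical versions of the two inner integrals have mean square error $O(1/N)$, uniformly in $x_{-j}$. The $j$-th sample is independent of the others, and the denominator is bounded away from zero. Hence the Dirichlet form on the grid converges in probability to $\cE^\pi(F)$.

The inequality thus holds for bounded $F$. Both of its sides are continuous on $L^2(\pi)$, so it holds for all $F\in L^2(\pi)$.

\begin{thebibliography}{99}\small

\bibitem{ABBD} O.~Abdelghani, R.~Bauerschmidt, T.~Bodineau, B.~Dagallier, The Ding--Song--Sun inequality for a class of even ferromagnets, arXiv:2609.08980 (2026).

\bibitem{BM} A.~Basak, S.~Mukherjee, Universality of the mean-field for the Potts model, \emph{Probab. Theory Related Fields} 168 (2017).

\bibitem{BB} R.~Bauerschmidt, T.~Bodineau, A very simple proof of the LSI for high temperature spin systems, \emph{J. Funct. Anal.} 276 (2019).

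\bibitem{BD} R.~Bauerschmidt, B.~Dagallier, Log-Sobolev inequality for near critical Ising models, \emph{Comm. Pure Appl. Math.} 77 (2024).

\bibitem{BKMP} N.~Berger, C.~Kenyon, E.~Mossel, Y.~Peres, Glauber dynamics on trees and hyperbolic graphs, \emph{Probab. Theory Related Fields} 131 (2005).

\bibitem{CCYZ} X.~Chen, Z.~Chen, Y.~Yin, X.~Zhang, Rapid mixing at the uniqueness threshold, \emph{Proc. STOC} (2025).

\bibitem{CE} Y.~Chen, R.~Eldan, Localization schemes: a framework for proving mixing bounds for Markov chains, \emph{Proc. FOCS} (2022).

\bibitem{Ch} H.~Chernoff, A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations, \emph{Ann. Math. Statist.} 23 (1952).

\bibitem{DZ} A.~Dembo, O.~Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.

\bibitem{DLP} J.~Ding, E.~Lubetzky, Y.~Peres, The mixing time evolution of Glauber dynamics for the mean-field Ising model, \emph{Comm. Math. Phys.} 289 (2009).

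\bibitem{DSS} J.~Ding, J.~Song, R.~Sun, A new correlation inequality for Ising models with external fields, \emph{Probab. Theory Related Fields} 186 (2023); arXiv:2107.09243.

\bibitem{Do} R.~L.~Dobrushin, Prescribing a system of random variables by conditional distributions, \emph{Theory Probab. Appl.} 15 (1970).

\bibitem{El} R.~Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, \emph{Geom. Funct. Anal.} 23 (2013).

\bibitem{EKZ} R.~Eldan, F.~Koehler, O.~Zeitouni, A spectral condition for spectral gap: fast mixing in high-temperature Ising models, \emph{Probab. Theory Related Fields} 182 (2022).

\bibitem{EHT} R.~S.~Ellis, K.~Haven, B.~Turkington, Large deviation principles and complete equivalence and nonequivalence results for pure and mixed ensembles, \emph{J. Stat. Phys.} 101 (2000).

\bibitem{GWL} R.~B.~Griffiths, C.-Y.~Weng, J.~S.~Langer, Relaxation times for metastable states in the mean-field model of a ferromagnet, \emph{Phys. Rev.} 149 (1966).

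\bibitem{Ha} T.~P.~Hayes, A simple condition implying rapid mixing of single-site dynamics on spin systems, \emph{Proc. FOCS} (2006).

\bibitem{Ho} F.-H.~Ho, The Ding--Song--Sun inequality via a maximum principle, arXiv:2609.10528 (2026).

\bibitem{HS} R.~Holley, D.~Stroock, Logarithmic Sobolev inequalities and stochastic Ising models, \emph{J. Stat. Phys.} 46 (1987).

\bibitem{KK} M.~Kelbert, E.~Yu.~Kalimulina, Weighted Chernoff information and optimal loss exponent in context-sensitive hypothesis testing, \emph{Entropy} 28(5) (2026), 536; arXiv:2603.08308.

\bibitem{KS} M.~Kelbert, Y.~Suhov, Context-sensitive hypothesis-testing and exponential families, arXiv:2407.20894 (2024).

\bibitem{LMRRW} K.~Liu, S.~Mohanty, P.~Raghavendra, A.~Rajaraman, D.~X.~Wu, Locally stationary distributions: a framework for analyzing slow-mixing Markov chains, \emph{Proc. FOCS} (2024).

\bibitem{LY} S.~L.~Lu, H.-T.~Yau, Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics, \emph{Comm. Math. Phys.} 156 (1993).

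\bibitem{Th} C.~J.~Thompson, Upper bounds for Ising model correlation functions, \emph{Comm. Math. Phys.} 24 (1971).

\bibitem{Wu} L.~Wu, Poincar\'e and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition, \emph{Ann. Probab.} 34 (2006).

\end{thebibliography}

\end{document}
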